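\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\title{Proximal conjugate gradient and momentum methods with sharp
stationarity rates for nonconvex composite functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamana and Narushima proved an $\cO(k^{-1/2})$ stationarity rate for a proximal
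nonlinear conjugate gradient method applied to the sum of a smooth function and
a weakly convex function. Their method is safeguarded by a switch to the
proximal gradient method. We obtain their conclusions without the switch and
without weak convexity, and show that their bound is one end of a sharp family.
Our method finds residuals in a ball of radius $r$ with a convex combination of
norm at most $\eps$ in $\cO(r^{-1/2}\eps^{-3/2})$ iterations; their criterion
corresponds to $r\asymp\eps$. If the smooth term has a Lipschitz Hessian and the
nonsmooth term is any closed convex function, the method attains the rate
$\cO(k^{-4/7})$ for the standard criticality measure, which includes the
Frank--Wolfe gap. A momentum method attains this rate with one gradient and one
proximal step per iteration, and attains $\cO(k^{-2/3})$ when the smooth term is
a nonconvex quadratic. Finally, we prove matching lower bounds for deterministic
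methods.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{P}
 \min_{x\in\R^n}\ f(x):=g(x)+h(x),
\end{equation}
where $g:\R^n\to\R$ has an $L$-Lipschitz gradient, and
$h:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous with a
computable proximal mapping. Examples are sparse regression with a robust loss
and nonconvex quadratic programming over a convex set. We write $\Delta$ for an
upper bound on $f(x_0)-\inf f$.

Hamana and Narushima~\cite{HN} carried the three-term Hestenes--Stiefel method
over to~\eqref{P} by substituting the forward-backward residual $\eta$ for the
gradient. For weakly convex $h$, their main results
\cite[Theorems~1--3]{HN} state that accumulation points are stationary and that
$\|\eta\|\le\eps$ is reached in $\cO(\eps^{-2})$ iterations. Their method
switches to a proximal gradient step when its line search fails, and they leave
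open how to avoid this. The line search schemes in~\cite{TSP,BPTP} accept
arbitrary directions by backtracking toward the proximal gradient point, and
have the same order of complexity. Faster rates for methods of conjugate
gradient type are known under convexity~\cite{KV,CY}.

For $h=0$, the order $\eps^{-2}$ is optimal~\cite{CDHS}, but it drops to
$\eps^{-7/4}$ if $\nabla^2g$ is Lipschitz continuous~\cite{Guilty,LL,MT}. Up to
logarithms, the latter bound has been extended to bounds, cones and
manifolds~\cite{XW,HL,CB}, with optimality criteria adapted to each structure.
For general convex $h$, a standard criterion is the criticality
measure~\cite{CGT11}
\begin{equation}\label{chi}
 \chi(x)=\max_{\|z-x\|\le1}\{\nabla g(x)^\top(x-z)+h(x)-h(z)\}.
\end{equation}
It equals $\|\nabla g(x)\|$ if $h=0$, and it is the Frank--Wolfe gap if $h$ is
the indicator of a set of diameter at most one. The best dimension-free
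first-order bound for $\chi\le\eps$ that we know of is still
$\cO(\eps^{-2})$~\cite{CGT11,LJ}. The better orders in~\cite{CGT12,Ye} use
Hessians or interior-point iterations.

Our results are expressed through the quantity
\[
 \cN(\eps,r)=\frac{\Delta\sqrt L}{\sqrt r\,\eps^{3/2}},
\]
which equals $L\Delta/\eps^2$ at $r=\eps/L$. The contributions are as follows.
\begin{itemize}
\item We give a proximal nonlinear conjugate gradient method with no switch. It
has the guarantees of \cite[Theorems~1--3]{HN} for every proper lower
semicontinuous $h$ (Theorem~\ref{th:global}).
\item Under the same hypotheses, it finds residuals in a ball of radius $r$ with
a convex combination of norm at most $\eps$ in $\cO(\cN(\eps,r))$ iterations
(Theorem~\ref{th:avg}). If $\nabla^2g$ is Lipschitz continuous, this gives the
rate $\cO(k^{-4/7})$ for $\chi$ for every convex $h$, and for $\|\eta\|$ itself
under a nondegeneracy condition (Corollary~\ref{cor:cg}).
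\item If $h$ is convex and $\nabla^2g$ is $M$-Lipschitz, the deterministic oracle
complexity of reaching $\chi\le\eps$ is
\[
 \Theta\bigl(\Delta\sqrt L\,(M^{1/4}\eps^{-7/4}+\eps^{-3/2})\bigr),
\]
with no logarithmic factor (Theorems~\ref{th:point} and~\ref{th:lower},
Corollary~\ref{cor:sharp}). The upper bound is attained by a momentum method.
\end{itemize}
The faster worst-case rates concern criteria weaker than $\|\eta\|\le\eps$. This
is unavoidable: by Theorem~\ref{th:lower}, that criterion requires
$\Omega(L\Delta/\eps^2)$ oracle calls even for quadratic $g$ and convex $h$.

Section~\ref{sec:pre} collects the preliminaries. Section~\ref{sec:cg} treats the
conjugate gradient method and Section~\ref{sec:mom} the momentum method.
Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:end} lists
what remains open.

\section{Notation and preliminaries}\label{sec:pre}
\subsection{Notation and stationarity measures}
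The norm is Euclidean, and $\partial$ is the Fr\'echet subdifferential. The
following assumption is in force throughout.
\begin{assumption}\label{A1}
The gradient $\nabla g$ is $L$-Lipschitz with $L>0$, the function $h$ is proper
and lower semicontinuous, and $f^*:=\inf f>-\infty$.
\end{assumption}
Fix $\mu\in(0,1/(3L)]$. The forward map $w(x)=x-\mu\nabla g(x)$ satisfies
\begin{equation}\label{bilip}
 \tfrac23\|z-x\|\le\|w(z)-w(x)\|\le\tfrac43\|z-x\|.
\end{equation}
Let $\prox_{\mu h}(v)$ be the set of minimizers of
$h+\frac1{2\mu}\|\cdot-v\|^2$. It is nonempty because $h\ge f^*-g$ and
$\mu L<1$. For each $x$, select any $x^+\in\prox_{\mu h}(w(x))$ and define the
\emph{forward-backward residual} $\eta(x)=(x-x^+)/\mu$. Optimality of $x^+$ gives
\begin{equation}\label{sub}
 \eta(x)-\nabla g(x)\in\partial h(x^+),\qquad
 \dist(0,\partial f(x^+))\le\tfrac43\|\eta(x)\|.
\end{equation}
For convex $h$ and $x\in\dom h$, we write $u\in\partial_\delta h(x)$ if
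$h(z)\ge h(x)+u^\top(z-x)-\delta$ for all $z$.

\begin{definition}
The \emph{averaged residual} of radius $r\ge0$ is
\[
 \cR_r(x)=\dist\bigl(0,\conv\{\eta(z):\|z-x\|\le r\}\bigr).
\]
For convex $h$, a point $x$ is \emph{$(\eps,\delta)$-stationary} if
$\|\nabla g(x)+u\|\le\eps$ for some $u\in\partial_\delta h(x)$.
\end{definition}
For $h=0$, $\cR_r$ is Goldstein's measure~\cite{Go}. For convex $h$, the map
$\eta$ is $(2/\mu+L)$-Lipschitz, so
$\cR_r(x)\le\|\eta(x)\|\le\cR_r(x)+(2/\mu+L)r$. Up to a constant, the criterion
of~\cite{HN} is therefore the case $r=\mu\eps$.

The next facts are standard. Part~(ii) is the transportation formula;
see~\cite{BSS}.
\begin{lemma}\label{lem:meas}
Let $h$ be convex.
\begin{enumerate}
\item[(i)] If $x$ is $(\eps,\delta)$-stationary, then $\chi(x)\le\eps+\delta$ and
$\|\eta(x)\|\le\eps+\sqrt{\delta/\mu}$. If $\chi(x)\le\eps$, then $x$ is
$(\eps,\eps)$-stationary.
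\item[(ii)] Let $u_i\in\partial_{\delta_i}h(y_i)$, and let $\bar u,\bar y$ be the
averages with convex weights $\lambda_i$. Then
$\bar u\in\partial_\delta h(\bar y)$ with
$\delta=\sum_i\lambda_i\delta_i+\sum_i\lambda_iu_i^\top(y_i-\bar y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fenchel duality gives
$\chi(x)=\min_u\{\|\nabla g(x)+u\|+[h(x)+h^*(u)-u^\top x]\}$. The bracket is
nonnegative, and it is at most $\delta$ exactly when
$u\in\partial_\delta h(x)$. This proves both claims on $\chi$. Adding the
subgradient inequalities for $u$ at $x$ and for $\eta(x)-\nabla g(x)$ at $x^+$
gives $\mu\|\eta(x)\|^2\le\mu\eps\|\eta(x)\|+\delta$, which completes~(i).
For~(ii), average the inequalities $h(z)\ge h(y_i)+u_i^\top(z-y_i)-\delta_i$ and
use $\sum_i\lambda_ih(y_i)\ge h(\bar y)$.
\end{proof}

\subsection{The forward-backward envelope}
Our merit function is the forward-backward envelope (see~\cite{TSP})
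\[
 \varphi(x)=\min_z\Bigl\{g(x)+\nabla g(x)^\top(z-x)
 +\frac1{2\mu}\|z-x\|^2+h(z)\Bigr\}.
\]
The minimum is attained at $x^+$. The residual need not be a gradient field in
$x$, but it acts as the gradient of $\varphi$ in the variable $w(x)$. This is
the difference-of-envelopes viewpoint of~\cite{THP}. We need only a one-sided
version, which requires no convexity.

\begin{lemma}\label{lem:env}
For all $x,z\in\R^n$,
\begin{gather}
 f(x^+)+\frac\mu3\|\eta(x)\|^2\le\varphi(x)\le f(x),\label{sand}\\
 \varphi(z)\le\varphi(x)+\eta(x)^\top\bigl(w(z)-w(x)\bigr)
 +\frac1\mu\|w(z)-w(x)\|^2.\label{upper}
\end{gather}
\end{lemma}
\begin{proof}
The descent lemma for $g$ and $\mu L\le1/3$ give the first inequality
in~\eqref{sand}. The choice $z=x$ in the definition gives the second.

Write $\varphi(x)=G(x)+e(w(x))$, where $G=g-\frac\mu2\|\nabla g\|^2$ and
$e(v)=\min_y\{h(y)+\frac1{2\mu}\|y-v\|^2\}$. Put $p=w(z)-w(x)$. Taking $y=x^+$
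yields
\[
 e(w(z))\le e(w(x))+(\eta(x)-\nabla g(x))^\top p+\frac1{2\mu}\|p\|^2.
\]
By expansion and~\eqref{bilip},
\begin{align*}
 G(z)-G(x)-\nabla g(x)^\top p
 &=g(z)-g(x)-\nabla g(x)^\top(z-x)-\frac\mu2\|\nabla g(z)-\nabla g(x)\|^2\\
 &\le\frac L2\|z-x\|^2\le\frac3{8\mu}\|p\|^2.
\end{align*}
The sum of the two estimates proves~\eqref{upper}.
\end{proof}

\section{Proposed algorithm and its global convergence}\label{sec:cg}
\subsection{A proximal nonlinear conjugate gradient method without switching}
Write $\eta_k=\eta(x_k)$. We apply Wolfe's form of the conjugate gradient
recursion~\cite{Wo} to the residuals:
\begin{equation}\label{dir}
 \hat d_k=-(1-\beta_k)\eta_k+\beta_kd_{k-1},
 \qquad \beta_k\in[0,1]\ \text{chosen to minimize }\|\hat d_k\|.
\end{equation}
If each $\eta_k$ is orthogonal to $d_{k-1}$, this recursion generates positive
multiples of the Fletcher--Reeves directions. Shortest-vector updates of this
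kind also underlie algorithms for Goldstein stationarity~\cite{ZLJSJ,KL}. We
take $d_k=\hat d_k$, or $d_k=-\eta_k$ at a restart. Since $\hat d_k$ is the
projection of $0$ onto a segment containing $-\eta_k$, both choices satisfy
\begin{equation}\label{desc}
 \eta_k^\top d_k\le-\|d_k\|^2,\qquad\|d_k\|\le\|\eta_k\|.
\end{equation}

The line search takes place in the forward variable. Let $t=\mu/16$. For an
integer $i\ge1$, the trial point $z_i$ satisfies
\begin{equation}\label{trial}
 \|w(z_i)-w_i\|\le\tau_k:=\frac{t\|d_k\|}{8(k+2)},
 \qquad w_i:=w(x_k)-\frac\mu4\eta_k+it\,d_k.
\end{equation}
It is computed by iterating $z\leftarrow w_i+\mu\nabla g(z)$ from $z=x_k$. Each
such step divides $\|w(z)-w_i\|$ by at least $3$. We call $i$ \emph{acceptable}
if
\begin{equation}\label{armijo}
 \varphi(z_i)\le\varphi(x_k)-\frac\mu8\|\eta_k\|^2-\frac{it}4\|d_k\|^2.
\end{equation}

\begin{algorithm}[ht]
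\caption{Proximal nonlinear conjugate gradient method without switching}
\label{alg:cg}
\begin{algorithmic}
\State \textbf{Step 0:} Choose $x_0\in\dom f$, $\mu\in(0,1/(3L)]$ and
$\Lambda>0$. Set $k=s=0$.
\State \textbf{Step 1:} Compute $\eta_k$, and stop if $\eta_k=0$. If $k=0$, set
$d_0=-\eta_0$ and go to Step~3.
\State \textbf{Step 2:} Compute $\hat d_k$ by~\eqref{dir} and
$\ell_k=\sum_{j=s}^{k-1}\|x_{j+1}-x_j\|$. If $\|\hat d_k\|>\Lambda\ell_k^2$, set
$d_k=\hat d_k$. Otherwise restart: set $d_k=-\eta_k$ and $s=k$.
\State \textbf{Step 3:} By doubling from $i=1$ and then bisecting, find an
acceptable $i$ such that $i+1$ is not acceptable. Set $\alpha_k=it$ and
$x_{k+1}=z_i$.
\State \textbf{Step 4:} Increase $k$ by one and go to Step~1.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cg} stores a fixed number of vectors, and $d_k\ne0$ whenever
Step~3 is reached. A \emph{cycle} consists of the iterations from one restart up
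to, but not including, the next. We count $k=0$ as a restart.

\subsection{Global convergence}
We first show that the line search cannot fail.
\begin{lemma}\label{lem:ls}
Step~3 terminates with $\alpha_k\ge\mu/16$, and
\begin{gather}
 \varphi(x_k)-\varphi(x_{k+1})\ge\frac18
 \max\bigl\{\mu\|\eta_k\|^2,\ \|d_k\|\,\|x_{k+1}-x_k\|\bigr\},\label{dec}\\
 -\eta_{k+1}^\top d_k\le\frac38\|d_k\|^2
 +\frac{\|d_k\|\,\|\eta_{k+1}\|}{4(k+2)}.\label{curv}
\end{gather}
\end{lemma}
\begin{proof}
By~\eqref{desc}, we have $\tau_k\le\mu\|\eta_k\|/256$ and
$\|w(z_1)-w(x_k)\|\le\mu\|\eta_k\|/3$. Hence~\eqref{upper} gives
\[
 \varphi(z_1)-\varphi(x_k)\le
 \Bigl(-\frac14+\frac1{256}+\frac19\Bigr)\mu\|\eta_k\|^2-t\|d_k\|^2,
\]
so $i=1$ is acceptable. By~\eqref{sand} and induction, $\varphi\ge f^*$ and
$\varphi(x_k)\le f(x_0)$. Thus no $i>4\Delta/(t\|d_k\|^2)$ is acceptable, and
Step~3 terminates.

From~\eqref{bilip} and~\eqref{trial},
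$\|x_{k+1}-x_k\|\le\mu\|\eta_k\|+2\alpha_k\|d_k\|$. Together
with~\eqref{armijo} and $\|d_k\|\le\|\eta_k\|$, this proves~\eqref{dec}.

Since $i$ is acceptable and $i+1$ is not, \eqref{upper} at $z_i=x_{k+1}$ yields
\[
 -\frac t4\|d_k\|^2<\varphi(z_{i+1})-\varphi(z_i)
 \le t\,\eta_{k+1}^\top d_k+2\tau_k\|\eta_{k+1}\|
 +\frac1\mu\bigl(t\|d_k\|+2\tau_k\bigr)^2.
\]
The last term is at most
$\frac1{16}(\frac98)^2t\|d_k\|^2\le\frac t8\|d_k\|^2$. Dividing by $t$
gives~\eqref{curv}.
\end{proof}

\begin{theorem}\label{th:global}
Under Assumption~\ref{A1}, Algorithm~\ref{alg:cg} either stops at a stationary
point or generates a sequence with the following properties.
\begin{enumerate}
\item[(i)] $\sum_k\|\eta_k\|^2\le8\Delta/\mu$. In particular, $\eta_k\to0$ and
\[
 \frac34\min_{i\le k}\dist(0,\partial f(x_i^+))\le\min_{i\le k}\|\eta_i\|
 \le\sqrt{\frac{8\Delta}{\mu(k+1)}}.
\]
\item[(ii)] Every accumulation point $x^*$ satisfies
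$0\in\nabla g(x^*)+\partial h(x^*)$.
\item[(iii)] If $f$ is strongly convex, then $x_k$ converges R-linearly to its
minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
Summing~\eqref{dec} and using~\eqref{sub} proves~(i). If $x_k\to x^*$ along a
subsequence, then $x_k^+\to x^*$ and $w(x_k)\to w(x^*)$ along it. By lower
semicontinuity, we may pass to the limit in the inequality that defines $x_k^+$.
This gives $x^*\in\prox_{\mu h}(w(x^*))$, and hence~(ii).

Let $f$ be $\sigma$-strongly convex with minimizer $x^*$. The definition of
$\varphi$ gives $\varphi(x_k)\le f(x_k^+)+\mu\|\eta_k\|^2$, and~\eqref{sub} gives
$f(x_k^+)-f^*\le\|\eta_k\|^2/\sigma$. By~\eqref{dec}, each iteration multiplies
$\varphi(x_k)-f^*$ by at most $1-\mu\sigma/(8+8\mu\sigma)$. Finally,
\eqref{sand} implies
$\frac\sigma2\|x_k^+-x^*\|^2+\frac1{3\mu}\|x_k-x_k^+\|^2\le\varphi(x_k)-f^*$.
\end{proof}

\subsection{Accelerated rates}
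The gain over $k^{-1/2}$ comes from the fact that, in a long cycle, the direction
is much shorter than the residuals.
\begin{lemma}\label{lem:short}
If $k$ is the $m$th iteration of a cycle that starts at $s$, then
\[
 m^2\|d_k\|^2\le4\sum_{j=s}^k\|\eta_j\|^2.
\]
\end{lemma}
\begin{proof}
The case $m=1$ is clear. Assume the claim for $k$, and let $k+1$ belong to the
same cycle. Put $P=\|d_k\|^2$, $E=\|\eta_{k+1}\|^2$ and
$S=\sum_{j=s}^k\|\eta_j\|^2$. If $4E\ge(m+1)^2P$, the claim for $k+1$ follows
from $\|d_{k+1}\|\le\|d_k\|$.

Otherwise, $m+1\le k+2$ and~\eqref{curv} give $-\eta_{k+1}^\top d_k\le P/2$.
With $a=P/(P+2E)$, we obtain
\[
 \|d_{k+1}\|^2\le\|(1-a)d_k-a\eta_{k+1}\|^2\le(1-a)P+a^2E
 =\frac{PE(3P+4E)}{(P+2E)^2}\le\frac{4PE}{P+4E}.
\]
The induction hypothesis and the Cauchy--Schwarz inequality now give
\[
 \frac1{\|d_{k+1}\|^2}\ge\frac1P+\frac1{4E}\ge\frac{m^2}{4S}+\frac1{4E}
 \ge\frac{(m+1)^2}{4(S+E)}.\qedhere
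\]
\end{proof}

Call $k$ \emph{$\eps$-successful} if $\|\eta_k\|\le\eps$, or if $k\ge1$ and
$\max\{\|\hat d_k\|,\Lambda\ell_k^2\}\le\eps$. The vector $-\hat d_k$ is a convex
combination of residuals at iterates within distance $\ell_k$ of $x_k$. Hence an
$\eps$-successful index supplies convex weights $\lambda_j$ such that
\begin{equation}\label{cert}
 \Bigl\|\sum_j\lambda_j\eta_j\Bigr\|\le\eps,\qquad
 \|x_j-x_k\|\le r:=\sqrt{\eps/\Lambda}\quad\text{whenever }\lambda_j>0.
\end{equation}

\begin{theorem}\label{th:avg}
Let Assumption~\ref{A1} hold, let $\eps>0$, and put $r=\sqrt{\eps/\Lambda}$. The
first $\eps$-successful index $k$ of Algorithm~\ref{alg:cg} satisfies
$\cR_r(x_k)\le\eps$ and
\begin{equation}\label{count}
 k\le\frac{16\Delta}{\sqrt{\mu r}\,\eps^{3/2}}
 +\frac6\eps\sqrt{\frac\Delta\mu}.
\end{equation}
In particular, for any $0<r\le\Delta/\eps$, the choices $\mu=1/(3L)$ and
$\Lambda=\eps/r^2$ give $k\le39\,\cN(\eps,r)$.
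\end{theorem}
\begin{proof}
Suppose that none of $0,\dots,K$ is $\eps$-successful. By Step~2, $\|d_j\|>\eps$
for all $j\le K$, and $\ell_j>r$ at every restart index $j$ with $1\le j\le K$.

Split $0,\dots,K$ into cycles, of which the last may be incomplete. Consider one
with $m$ iterations, over which $\varphi$ decreases by $D$. By~\eqref{dec} and
Lemma~\ref{lem:short},
\[
 D\ge\mu m^2\eps^2/32.
\]
For the last cycle, this gives $m\le6\sqrt{\Delta/\mu}/\eps$. Every other cycle
has path length greater than $r$, so~\eqref{dec} also gives $D\ge\eps r/8$. The
geometric mean of the two bounds is $D\ge m\sqrt{\mu r}\,\eps^{3/2}/16$.

The decreases add up to at most $\Delta$, so $K+1$ is at most the right-hand side
of~\eqref{count}. The last claim follows from
$\sqrt{L\Delta}/\eps\le\cN(\eps,r)$ and $22\sqrt3<39$.
\end{proof}

For fixed $\Lambda$, the bound~\eqref{count} is $\cO(\eps^{-7/4})$ for all $\eps$
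in a single run. The next assumption turns it into a statement about one point.
\begin{assumption}\label{A2}
The function $h$ is convex, and $\nabla^2g$ exists and is $M$-Lipschitz, where
$M\ge0$.
\end{assumption}

\begin{corollary}\label{cor:cg}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and fix $\mu$ and $\Lambda$. Let
$\lambda_j$ be the weights in~\eqref{cert} at the first $\eps$-successful index,
which is $\cO(\eps^{-7/4})$.
\begin{enumerate}
\item[(i)] The point $\bar x=\sum_j\lambda_jx_j^+$ satisfies
$\chi(\bar x)\le\bigl(\frac43+\frac{M+1/\mu}{2\Lambda}\bigr)\eps$.
\item[(ii)] Suppose that $\{x_k\}$ is infinite and bounded, and that
$\prox_{\mu h}$ has a Lipschitz Jacobian near $w(x^*)$ for every accumulation
point $x^*$. Then $\hat x=\sum_j\lambda_jx_j$ satisfies
$\|\eta(\hat x)\|=\cO(\eps)$ as $\eps\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $u_j=\eta_j-\nabla g(x_j)\in\partial h(x_j^+)$ and
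$\bar u=\sum_j\lambda_ju_j$. We have $\|\bar x-\hat x\|\le\mu\eps$ and
$\sum_j\lambda_j\|x_j-\hat x\|^2\le r^2$. Taylor's formula at $\hat x$ gives
\begin{equation}\label{jensen}
 \Bigl\|\nabla g(\hat x)-\sum_j\lambda_j\nabla g(x_j)\Bigr\|\le\frac M2r^2.
\end{equation}
Hence $\|\nabla g(\bar x)+\bar u\|\le\frac43\eps+\frac M2r^2$. By
Lemma~\ref{lem:meas}(ii), $\bar u\in\partial_\delta h(\bar x)$ with
\[
 \delta=\sum_j\lambda_j(u_j-\bar u)^\top(x_j^+-\bar x)
 \le\frac1{4\mu}\sum_j\lambda_j\|w(x_j)-\bar w\|^2\le\frac{r^2}{2\mu}.
\]
Here $\bar w$ is the average of the points $w(x_j)=x_j^+ +\mu u_j$, and we used
$4a^\top b\le\|a+b\|^2$ and~\eqref{bilip}. Lemma~\ref{lem:meas}(i) gives~(i).

In~(ii), each fixed index is unsuccessful for small $\eps$. Thus the successful
iterate $x_k$ approaches the compact set of accumulation points as $\eps\to0$.
By compactness, $\eta$ then has a Lipschitz Jacobian on the ball of radius $r$
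around $x_k$, with a constant independent of $\eps$. The argument
for~\eqref{jensen}, applied to $\eta$, gives
$\|\eta(\hat x)\|\le\eps+\cO(r^2)=\cO(\eps)$.
\end{proof}
For a multiple of the $\ell_1$-norm, the condition on $\prox_{\mu h}$ in~(ii) is
strict complementarity. No growth condition is required.

\begin{remark}\label{rem:cost}
As in~\cite{HN}, these bounds count iterations. Put $Z=2+\Delta/(\mu\eps^2)$.
Before the first $\eps$-successful index, we have $\|d_k\|>\eps$, $k\le8Z$ and
$\|\eta_k\|^2\le8\Delta/\mu$, and all trial indices are $\cO(Z)$. An iteration
therefore uses $\cO(\log Z)$ proximal steps and $\cO(\log^2Z)$ gradients.
\end{remark}

\section{Sharp rates in the case where $h$ is convex}\label{sec:mom}
The proof of Corollary~\ref{cor:cg} produces a subgradient error $\delta$ of
order $Lr^2$. We now reduce it to $\eps r$, which is smaller when $r>\eps/L$,
and remove the logarithms of Remark~\ref{rem:cost}.

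The obstacle is negative curvature of $g$ between iterates. For $h=0$, it can be
exploited by moving further along the offending direction~\cite{Guilty}, but in
general such a move leaves $\dom h$. We therefore apply the proximal mapping at a
point far ahead of the iterate, as Auslender and Teboulle~\cite{AT} do for convex
problems. Each cycle is kept short enough that reflecting an earlier point
through a later one stays in the epigraph of $h$. Unit momentum with an averaged
output is taken from~\cite{MT}, and the comparison with a Taylor model
from~\cite{LL}.

Let Assumption~\ref{A2} hold, and let $\eps,r>0$ satisfy
\begin{equation}\label{range}
 3\eps/L\le r\le\Delta/\eps,\qquad Mr^2\le\eps.
\end{equation}
The parameters are
\[
 T=\Bigl\lfloor\sqrt{\frac{Lr}{3\eps}}\Bigr\rfloor,\qquad
 \theta=\frac1{2T},\qquad\mu=\frac1{4L},\qquad
 V=\frac{\eps T}{5L},\qquad D=\frac{LV^2}2.
\]

\begin{algorithm}[ht]
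\caption{Look-ahead proximal momentum method}\label{alg:mom}
\begin{algorithmic}
\State \textbf{Step 0:} Choose $x_0\in\dom f$.
\State \textbf{Step 1:} Begin a cycle with $k=0$ and $v_0=0$.
\State \textbf{Step 2:} Compute
\begin{gather*}
 z_k=\prox_{(\mu/\theta)h}\bigl(x_k+\theta^{-1}
 [v_k-\mu\nabla g(x_k+v_k/2)]\bigr),\qquad v_{k+1}=\theta(z_k-x_k),\\
 x_{k+1}=x_k+v_{k+1},\qquad y_k=\frac{x_k+x_{k+1}}2,\qquad
 \bar y_k=\frac1{k+1}\sum_{i=0}^ky_i.
\end{gather*}
\State \textbf{Step 3:} If $f\le f(x_0)-D$ at one of $x_{k+1}$, $\bar y_k$ and
$2y_k-\bar y_k$, take that point as the new $x_0$ and go to Step~1.
\State \textbf{Step 4:} If $k=T-1$, return $\bar y_k$. Otherwise increase $k$ by
one and go to Step~2.
\end{algorithmic}
\end{algorithm}

An iteration uses one gradient, one proximal step and three values of $f$. Each
restart lowers $f$ by at least $D$, so some cycle runs to its end. We analyze
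this final cycle.

Let $q$ be the second-order Taylor polynomial of $g$ at $x_0$, and let
$A=\nabla^2g(x_0)$. Since $TV\le r/15$, we have
\begin{equation}\label{taylor}
 \|\nabla g(x)-\nabla q(x)\|\le\kappa:=\frac\eps{80},\qquad
 |g(x)-q(x)|\le\kappa\|x-x_0\|\qquad\text{if }\|x-x_0\|\le2TV.
\end{equation}
Note that $\kappa T=LV/16$ and $\kappa TV=D/8$. Optimality of $z_k$ gives
\[
 u_k:=(v_k-v_{k+1})/\mu-\nabla g(x_k+v_k/2)\in\partial h(z_k).
\]
With $e_k=(\nabla g-\nabla q)(x_k+v_k/2)$ and $B=4LI-A/2$, this reads
\begin{equation}\label{motion}
 \nabla q(y_k)+u_k=-B(v_{k+1}-v_k)-e_k,\qquad
 \tfrac72LI\preceq B\preceq\tfrac92LI.
\end{equation}

We lift the iterates to $\epi h$ by
\begin{equation}\label{lift}
 X_0=(x_0,h(x_0)),\qquad Z_k=(z_k,h(z_k)),\qquad
 X_{k+1}=(1-\theta)X_k+\theta Z_k.
\end{equation}
Write $X_k=(x_k,t_k)$ and $Y_k=(X_k+X_{k+1})/2$, and let $\bar Y_k$ be the average
of $Y_0,\dots,Y_k$. All these points lie in $\epi h$. Finally, put
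\[
 F(x,t)=q(x)+t,\qquad G_k=t_k-h(z_k)-u_k^\top(x_k-z_k)\ge0.
\]

\begin{lemma}\label{lem:energy}
In the final cycle, for $0\le k\le T$,
\[
 \|v_k\|\le V,\qquad F(X_k)+\theta\sum_{i<k}G_i\le f(x_0)+\frac D8.
\]
\end{lemma}
\begin{proof}
We have $q(x_{k+1})-q(x_k)=\nabla q(y_k)^\top v_{k+1}$ and
$t_{k+1}-t_k=u_k^\top v_{k+1}-\theta G_k$. By~\eqref{motion},
\begin{align*}
 F(X_{k+1})-F(X_k)+\theta G_k
 &=-(v_{k+1}-v_k)^\top Bv_{k+1}-e_k^\top v_{k+1}\\
 &\le\tfrac12v_k^\top Bv_k-\tfrac12v_{k+1}^\top Bv_{k+1}+\|e_k\|\,\|v_{k+1}\|.
\end{align*}
Summation gives
\begin{equation}\label{energy}
 F(X_{k+1})+\frac{7L}4\|v_{k+1}\|^2+\theta\sum_{i\le k}G_i
 \le f(x_0)+\sum_{i\le k}\|e_i\|\,\|v_{i+1}\|.
\end{equation}
Suppose that $k<T$ is the first index with $\nu:=\|v_{k+1}\|>V$.
Then~\eqref{taylor} applies at $x_k$ and at $x_i+v_i/2$ for $i\le k$. The last
sum in~\eqref{energy} is thus at most $\kappa T\nu\le L\nu^2/16$. Since
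$\nabla(g-q)$ is $2L$-Lipschitz,
\[
 (g-q)(x_{k+1})\le\kappa kV+\kappa\nu+L\nu^2\le\tfrac{17}{16}L\nu^2.
\]
Therefore
\[
 f(x_{k+1})\le F(X_{k+1})+(g-q)(x_{k+1})\le f(x_0)-\tfrac58L\nu^2<f(x_0)-D,
\]
and Step~3 would have restarted. Hence $\|v_k\|\le V$ throughout, and the last
sum in~\eqref{energy} is at most $\kappa TV=D/8$.
\end{proof}

The next lemma controls the curvature of $q$ along the cycle. Write
$\bar y=\bar y_{T-1}$.
\begin{lemma}\label{lem:reflect}
In the final cycle,
\[
 \frac1T\sum_{k<T}G_k\le3D,\qquad
 \frac1T\sum_{k<T}(y_k-\bar y)^\top A(y_k-\bar y)\ge-7D.
\]
\end{lemma}
\begin{proof}
By~\eqref{lift}, $Y_{k+1}=(1-\theta)Y_k+\theta(Z_k+Z_{k+1})/2$. For $i\le k<T$, it
follows that $Y_k=aY_i+(1-a)W$ with $W\in\epi h$ and
$a=(1-\theta)^{k-i}\ge1/2$. Thus
\[
 2Y_k-Y_i=(2a-1)Y_i+2(1-a)W\in\epi h.
\]
Averaging over $i$ gives $2Y_k-\bar Y_k\in\epi h$.

So $X_{k+1}$, $\bar Y_k$ and $2Y_k-\bar Y_k$ lie in $\epi h$ above the three
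points tested in Step~3. Those points are within $2TV$ of $x_0$, and none caused
a restart. By~\eqref{taylor},
\begin{equation}\label{floor}
 \min\{F(X_{k+1}),\,F(\bar Y_k),\,F(2Y_k-\bar Y_k)\}\ge f(x_0)-\tfrac54D.
\end{equation}
Lemma~\ref{lem:energy} with $k=T$ now gives
$\theta\sum_{k<T}G_k\le\frac{11}8D$, which proves the first claim.

By Lemma~\ref{lem:energy} again,
\[
 F(Y_k)=\tfrac12\bigl(F(X_k)+F(X_{k+1})\bigr)-\tfrac18v_{k+1}^\top Av_{k+1}
 \le f(x_0)+\tfrac38D.
\]
Since $F$ is quadratic, this and~\eqref{floor} imply
\[
 c_k:=(y_k-\bar y_k)^\top A(y_k-\bar y_k)
 =F(2Y_k-\bar Y_k)+F(\bar Y_k)-2F(Y_k)\ge-\tfrac{13}4D.
\]
The updating formula for a sample variance holds for any quadratic form. It gives
\[
 \sum_{k<T}(y_k-\bar y)^\top A(y_k-\bar y)
 =\sum_{k=1}^{T-1}\frac{k+1}k\,c_k\ge-\tfrac{13}2TD.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:point}
Under Assumptions~\ref{A1} and~\ref{A2} and condition~\eqref{range},
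Algorithm~\ref{alg:mom} returns an $(\eps,\eps r)$-stationary point after at most
$175\,\cN(\eps,r)$ iterations.
\end{theorem}
\begin{proof}
Let $\bar u=\frac1T\sum_{k<T}u_k$. Averaging~\eqref{motion} and
using~\eqref{taylor}, we obtain
\[
 \|\nabla g(\bar y)+\bar u\|\le\frac{\|Bv_T\|}T+2\kappa
 \le\frac{9LV}{2T}+2\kappa\le\eps.
\]
Since $Y_k=(1-\theta/2)X_k+(\theta/2)Z_k\in\epi h$, we have
$h(y_k)-h(z_k)-u_k^\top(y_k-z_k)\le(1-\theta/2)G_k$. Hence
$u_k\in\partial_{G_k}h(y_k)$. By Lemma~\ref{lem:meas}(ii) and~\eqref{motion},
$\bar u\in\partial_\delta h(\bar y)$ with
\[
 \delta=\frac1T\sum_{k<T}\Bigl[G_k-(y_k-\bar y)^\top A(y_k-\bar y)
 -(v_{k+1}-v_k)^\top B(y_k-\bar y)-e_k^\top(y_k-\bar y)\Bigr].
\]
Summation by parts gives
\[
 \sum_{k<T}(v_{k+1}-v_k)^\top B(y_k-\bar y)
 =v_T^\top B(y_{T-1}-\bar y)-\sum_{k=1}^{T-1}v_k^\top B(y_k-y_{k-1}).
\]
As $\|y_k-y_{k-1}\|\le V$ and $\|y_k-\bar y\|\le TV$, this has absolute value at
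most $9TLV^2=18TD$. With Lemma~\ref{lem:reflect}, we conclude that
\[
 \delta\le3D+7D+18D+D/8\le\eps r,
\]
because $D=\eps^2T^2/(50L)\le\eps r/150$.

There are at most $\Delta/D+1$ cycles, and hence at most
$50L\Delta/(\eps^2T)+T$ iterations. Since $T\ge\frac12\sqrt{Lr/(3\eps)}$, the
first term is at most $174\,\cN(\eps,r)$. Since $\eps r\le\Delta$, the second is
at most $\cN(\eps,r)$.
\end{proof}

\begin{remark}
If $h$ is $\rho$-weakly convex, Theorem~\ref{th:point} applies to the splitting
$f=(g-\frac\rho2\|\cdot\|^2)+(h+\frac\rho2\|\cdot\|^2)$, with $L+\rho$ in place of
$L$ and the same $M$.
\end{remark}

\section{Lower bounds}\label{sec:low}
An oracle call specifies a point $x$ and any step $t>0$. It returns $g(x)$,
$\nabla g(x)$, $h(x)$ and $\prox_{th}(x)$. The output of a method counts as a
query.

We use the chain construction and resisting oracle of~\cite{CDHS}, with each link
replaced by a block. A chain of blocks was used by Zhou~\cite{Zh} to prove the
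lower bound $\Omega(\eps^{-7/4})$ for $h=0$, and we do not claim that exponent as
new. We give a complete proof, which also covers the composite case.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$3\eps/L\le r\le c_0\Delta/\eps$. For every deterministic method and each
statement below, there is an instance satisfying Assumption~\ref{A1} and
$f(0)-f^*\le\Delta$ for which the statement holds at each of the first
$c_0\,\cN(\eps,r)$ query points $x$.
\begin{enumerate}
\item[(i)] $h=0$, $\nabla^2g$ is $(\eps/r^2)$-Lipschitz, and
$\|\nabla g(x)\|\ge\cR_r(x)>\eps$.
\item[(ii)] $g$ is quadratic, $h$ is convex, $x$ is not
$(\eps,\eps r)$-stationary, and $\|\eta(x)\|>\eps$.
\end{enumerate}
\end{theorem}

Fix integers $T,J\ge1$. Define a symmetric matrix $Q$ on $\R^{3T}$ by
\[
 \zeta^\top Q\zeta=\|\zeta\|^2+18T^2\sum_{i<3T}(\zeta_{i+1}-\zeta_i)^2,
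\]
so that $I\preceq Q\preceq73T^2I$. Let $b$ and $c$ be the unit vectors with
entries $T^{-1/2}$ on the first and the last $T$ coordinates, respectively.

Fix smooth nondecreasing functions $\Psi,\Phi\ge0$ such that $\Psi=0$ on
$(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, $\Phi'$ has compact support,
$\Phi'\le30$, and $\Phi'=30$ on $[-41,41]$. For
$y=(y_1,\dots,y_J)\in(\R^{3T})^J$, put
\[
 P(y)=\frac12\sum_{j=1}^Jy_j^\top Qy_j,\qquad
 N(y)=-\Phi(b^\top y_1)-\sum_{j=2}^J\Psi(c^\top y_{j-1})\Phi(b^\top y_j),\qquad
 H=P+N.
\]
The terms of $N$ depend on disjoint sets of orthonormal coordinates. Hence one
absolute constant $C\ge73$ bounds $\sup\Phi$, $\|\nabla^2N\|$ and the Lipschitz
constant of $\nabla^2N$. Moreover, $H(0)-\inf H\le CJ$.

\begin{lemma}\label{lem:hard}
If $c^\top\bar y_J=0$, then
$\dist(0,\conv\{\nabla H(y):\|y-\bar y\|\le1\})\ge1$.
\end{lemma}
\begin{proof}
Let $\zeta=Q^{-1}c$. The row of $Q\zeta=c$ at a smallest entry of $\zeta$ shows
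that $\zeta\ge0$. Adding all rows gives $\sum_i\zeta_i=\sqrt T$, and adding the
first $i$ rows gives $18T^2|\zeta_{i+1}-\zeta_i|\le\sqrt T$. The entries of
$\zeta$ thus have mean $1/(3\sqrt T)$ and differ by at most $1/(6\sqrt T)$. With
symmetry and the Cauchy--Schwarz inequality, this yields
\[
 \tfrac16\le\gamma:=b^\top Q^{-1}c\le\omega:=b^\top Q^{-1}b=c^\top Q^{-1}c\le1.
\]

Let $j$ be the first index with $c^\top\bar y_j\le3$, and let
$\|y-\bar y\|\le1$. Then $c^\top y_j\le4$, and $\Psi(c^\top y_{j-1})=1$ if $j>1$.
The $j$th block of the gradient is $\nabla_jH(y)=Qy_j-ab-a'c$, where
$a=\Phi'(b^\top y_j)\in[0,30]$ and $a'\ge0$. Consequently,
\begin{align*}
 I_c&:=c^\top Q^{-1}\nabla_jH(y)=c^\top y_j-\gamma a-\omega a',\\
 I_b&:=b^\top Q^{-1}\nabla_jH(y)=b^\top y_j-\omega a-\gamma a'.
\end{align*}
If $|b^\top\bar y_j|\le40$, then $a=30$ and $I_c\le-1$. If $b^\top\bar y_j<-40$,
then $I_b\le-39$. If $b^\top\bar y_j>40$, then $I_b-I_c\ge39-4-30=5$. The case
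depends only on $\bar y$, so the inequality passes to convex combinations. The
claim follows because $Q^{-1}b$ and $Q^{-1}c$ have norm at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $T=\lfloor\sqrt{Lr/(2\eps)}\rfloor$ and
$J=\lfloor\Delta/(16C^2\eps r)\rfloor$. If $c_0$ is small enough, then $T,J\ge1$
and $TJ\ge c_0\,\cN(\eps,r)$. Let $U\in\R^{4TJ\times3TJ}$ have orthonormal
columns, and put $\varrho=4Cr$. For a function $K$ on $\R^{3TJ}$, write
$K_U(x)=4\eps\varrho\,K(U^\top x/\varrho)$. The instances are
\[
 \text{(i)}\quad g=H_U,\ \ h=0;\qquad\qquad
 \text{(ii)}\quad g=\bigl(P-\tfrac C2\|\cdot\|^2\bigr)_U,\ \
 h=\bigl(N+\tfrac C2\|\cdot\|^2\bigr)_U.
\]
In both cases $f=H_U$ and $f(0)-f^*\le16C^2\eps rJ\le\Delta$, and $\nabla g$ has
Lipschitz constant at most $2\eps T^2/r\le L$. In~(i), $\nabla^2g$ has Lipschitz
constant at most $4\eps C/\varrho^2\le\eps/r^2$. In~(ii), $h$ is convex and
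$\nabla h$ is $(2\eps/r)$-Lipschitz.

For $m=(j-1)T+i$ with $1\le j\le J$ and $0\le i<T$, let $E_m$ be the subspace of
vectors supported on blocks $1,\dots,j-1$ and the first $T+i$ coordinates of
block $j$. Let $E_{TJ}$ be the whole space. Since $Q$ is tridiagonal and $\Psi$
vanishes near $0$,
\[
 \nabla P(E_m)\subset E_{m+1},\qquad\nabla N(E_m)\subset E_m\qquad(m<TJ).
\]
Every proximal mapping of $N+\frac C2\|\cdot\|^2$ also preserves $E_m$. Indeed,
the minimizer of the proximal objective over $E_m$ has its gradient in
$E_m\cap E_m^\perp$, so it is the global minimizer. Thus, if $U^\top x\in E_m$,
the oracle's answer at $x$ depends only on the columns of $U$ that belong to
$E_{m+1}$.

Fix the columns for $E_0$ arbitrarily. After seeing the query $x_m$, where
$0\le m<TJ$, choose the new columns for $E_{m+1}$ orthogonal to the earlier
columns and to $x_0,\dots,x_m$. The dimension $4TJ$ permits this. All answers are
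consistent with the final $U$, and $U^\top x_m\in E_m$ for every $m<TJ$.

By Lemma~\ref{lem:hard}, every convex combination of gradients of $f$ within
distance $\varrho\ge r$ of $x_m$ has norm at least $4\eps$. This proves~(i).

In~(ii), the descent lemma for $h$ shows that every
$u\in\partial_{\eps r}h(x_m)$ satisfies
$\|u-\nabla h(x_m)\|^2\le2(2\eps/r)\eps r=4\eps^2$. Hence
$\|\nabla g(x_m)+u\|\ge2\eps$. Finally, $\eta(x)=\nabla g(x)+\nabla h(x^+)$ and
$2\eps/r\le L$ give $\|\eta(x_m)\|\ge\frac34\|\nabla f(x_m)\|\ge3\eps$.
\end{proof}

Part~(i) shows that the iteration bound of Theorem~\ref{th:avg} matches the
oracle lower bound. With $r=3\eps/L$, part~(ii) shows that $\|\eta\|\le\eps$
requires $\Omega(L\Delta/\eps^2)$ calls, however smooth $g$ is.

\begin{corollary}\label{cor:sharp}
Consider the problems that satisfy Assumptions~\ref{A1} and~\ref{A2} with given
$L$, $M$ and $\Delta$, in all dimensions. Suppose that
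$r=\min\{\delta/\eps,\sqrt{\eps/M}\}$ lies in $[3\eps/L,c_0\Delta/\eps]$. Then the
deterministic oracle complexity of finding an $(\eps,\delta)$-stationary point is
\[
 \Theta\Bigl(\Delta\sqrt L\,\Bigl(\frac{M^{1/4}}{\eps^{7/4}}
 +\frac1{\eps\sqrt\delta}\Bigr)\Bigr).
\]
For all sufficiently small $\eps$, the complexity of reaching $\chi\le\eps$ is
$\Theta(\Delta\sqrt L\,(M^{1/4}\eps^{-7/4}+\eps^{-3/2}))$.
\end{corollary}
\begin{proof}
The displayed quantity is within a factor of two of $\cN(\eps,r)$.
Theorem~\ref{th:point} gives the upper bound. For the lower bound, use
Theorem~\ref{th:lower}(i) if $r=\sqrt{\eps/M}$, and Theorem~\ref{th:lower}(ii) if
$r=\delta/\eps$. The claim on $\chi$ follows from the case $\delta=\eps$ and
Lemma~\ref{lem:meas}(i).
\end{proof}

\section{Concluding remarks}\label{sec:end}
A line search in the forward variable lets a proximal conjugate gradient method
converge without switching and without convexity of either term. The same method
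attains $\cN(\eps,r)$ for the averaged residual, a bound whose endpoint is the
rate of~\cite{HN}. For convex $h$ and a Lipschitz Hessian, the optimal rate for
the criticality measure is $k^{-4/7}$, and it is $k^{-2/3}$ for quadratic $g$.

Several points remain open. The direction of Algorithm~\ref{alg:cg} is Wolfe's,
and we do not know whether the three-term Hestenes--Stiefel direction admits the
same bounds, or whether the logarithmic cost per iteration can be avoided. Both
algorithms are stated with a known bound on $L$, and Algorithm~\ref{alg:mom} also
uses $M$ and $\eps$. The lower bounds cover deterministic methods in high
dimension only. We have not tested the algorithms numerically.

\end{document}
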